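\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Q}{\mathcal Q}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Price of Replicability for Statistical $k$-Centers}
\author{Claude}
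\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds, and nearly matching upper bounds, for the statistical $k$-centers problem of \citet{EKMVZ}, whose replicable algorithm takes $\exp(d)$ samples in dimension $d$. The lower bounds apply even to algorithms that output only a partition, of arbitrary shape. Suppose that each cluster has mass at least $\mu$ and that two executions may disagree with probability $\rho$. In Euclidean space, an $\alpha$-approximate partition has sample complexity $\tilde\Theta(kd/(\alpha^4\mu\rho^2))$ for all $\alpha$ between a constant and $d^{1/4}$, while $\alpha$-approximate centers have sample complexity $\tilde\Theta(kd/(\alpha^2\mu\rho^2))$. For partitions under an arbitrary sign-invariant norm, $d$ is replaced by the number $s$ of coordinates needed to capture a constant fraction of the norm of every vector. At constant ratios, $\Omega(ks/(\mu\rho^2))$ samples are necessary, and $\tilde O(k^{1+\varepsilon}s/(\mu\rho^2))$ suffice at a ratio larger by a factor $O(1/\varepsilon)$.
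\end{abstract}

\section{Introduction}
A clustering is meant to describe a population, so it should not change when the experiment is repeated. Replicability \citep{ILPS} makes this precise: two executions that share a random seed, but draw independent samples, must return the same output with high probability. \citet{EKMVZ} gave the first replicable algorithms for $k$-medians, $k$-means, and $k$-centers. Their algorithms are built on grids and take exponentially many samples in the dimension. For Euclidean $k$-medians and $k$-means they avoid this cost by projecting to a low-dimensional space and returning a \emph{partition} in place of centers. For $k$-centers the exponential cost remains. They note the absence of a suitable dimensionality reduction, and they ask for sample complexity lower bounds.

How far can their $k$-centers result be improved? Without replicability, one sample from each cluster is enough in any dimension. With replicability, one expects explicit centers to be expensive, since two executions must agree on $kd$ numbers. A partition need not reveal where the clusters are, and it is not clear that it should pay for the dimension at all. We show that the answer depends on the norm, and we determine it for the whole class of norms considered by \citet{EKMVZ}. The Euclidean norm, which is their most favorable case for $k$-means, is among the hardest for $k$-centers. The $\ell_\infty$ norm is among the easiest.

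\subsection{Related Works}
\textbf{Replicable Clustering.}
\citet{EKMVZ} assume that $n$ samples meet every cluster of a fixed good solution with probability $q$. With a grid of side $c$, they solve $k$-centers from $\tilde O(n^2k(1/c)^{3d}/(q^2\rho^2))$ samples. We know of no later work on this problem. A bound quadratic in $kd$ can be extracted from the replicable learner for finite classes of \citet{Bun}, so our concern is the correct polynomial.

\textbf{Lower Bounds for Replicability.}
The dimension dependence of replicable mean estimation was established by \citet{Bun} and \citet{HIKLY}. The latter connect replicability to isoperimetry. \citet{FLT} recently gave information-theoretic proofs that also cover selection and PCA. Our Lemma~\ref{lem:master} is a functional form of the isoperimetric argument, and our bound for centers is a $k$-fold analogue of the bound for means. Our main contribution is the bound for partitions, where the output need not estimate any parameter.

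\textbf{Dimensionality Reduction.}
Random projections preserve the $k$-means cost of all partitions in dimension $O(\log k)$ \citep{MMR}. For $k$-centers, \citet{JKS} show that dimension $O(d/\alpha^2+\log k)$ preserves the optimum within a factor $O(\alpha)$, and that this is nearly optimal for Gaussian maps. Our lower bounds apply to every algorithm, whether or not it projects the data.

\textbf{Privacy and Robustness.}
Our Euclidean algorithm locates clusters after a projection and then releases noisy means, as in private clustering \citep{NSV,GKM}. A $k$-centers partition must also label support points that were never sampled, which resembles adversarial robustness. \citet{GKMN} showed that learning halfspaces both privately and robustly is harder than doing either alone.

\textbf{Composition.}
Correlated sampling is the standard way to turn closeness of output distributions into replicability \citep{Bun,KKMV}. We apply it once, to the final output, so that the costs of the individual steps add up. See \citet{BBEGH} for general composition theorems.

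\section{Setting \& Notation}
We fix a norm $\norm\cdot$ on $\R^d$ that is sign-invariant and gives the standard basis vectors length one. Such a norm is monotone in the absolute values of the coordinates, and $\norm x_\infty\le\norm x\le\norm x_1$. We write $|x|$ for the Euclidean norm, $x\circ y$ for the coordinatewise product, and $x_S$ for $x$ with the coordinates outside $S$ set to zero. Samples come from a distribution $P$ whose support $\X$ is an unknown subset of $\B=\{x:\norm x\le 1/2\}$. The letter $C$ denotes absolute constants, and $\tilde O,\tilde\Theta$ hide factors polylogarithmic in $k,d,\alpha,1/\mu,1/\rho,1/c$.

\subsection{Centers and Partitions}
The cost of a set $F$ of at most $k$ centers is $\max_{x\in\X}\dist(x,F)$. The cost of a partition $f:\B\to[k]$ is the least $r$ such that each set $\X\cap f^{-1}(j)$ lies in a ball of radius $r$. The Voronoi partition of $F$ costs no more than $F$, so lower bounds for partitions also hold for centers.

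A cluster of negligible mass cannot be found from samples. We therefore compare with $r_\mu(P)$, the least $r$ such that $\X$ is covered by $k$ closed balls of radius $r$, each of mass at least $\mu$. The balls may overlap, so $r_\mu(P)\le1/2$.

\begin{prob}[Statistical $k$-Centers]\label{prob:main}
Given $k,\mu$ and i.i.d.\ samples from $P$, output a partition (or a set of centers) whose cost is at most $\alpha\, r_\mu(P)+c$ with probability at least $0.99$. An algorithm that does this for every $P$ is \emph{$(\alpha,c)$-approximate}.
\end{prob}

The assumption of \citet{EKMVZ} is that some solution of cost $\beta\OPT+B$ has all its clusters met by $n$ samples with probability $q$. It implies $r_\mu(P)\le\beta\OPT+B$ for $\mu=q/n$, so our algorithms apply in their setting. Conversely, our hard instances satisfy their assumption with $\beta=2$, $B=0$, $q=0.99$ and $n=O(\mu^{-1}\log k)$ (cf.\ Remark~\ref{rem:model}). Without replicability, $O(\mu^{-1}\log k)$ samples give ratio $3$, by their analysis of the optimal solution on the sample.

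\subsection{Parameters $s_\gamma$ and $w_\gamma$}
\begin{defn}[Witness Size]
For $\gamma\ge1$, let $s_\gamma$ be the least integer such that every $v\in\R^d$ has a set $S$ of at most $s_\gamma$ coordinates with $\norm{v_S}\ge\norm v/\gamma$. Its fractional version is
\[
w_\gamma:=\sup_{\norm v=1}\ \min\{|\delta|^2:\ \norm\delta_\infty\le1,\ \norm{\delta\circ v}\ge1/\gamma\}.
\]
\end{defn}
The two are related by $s_{2\gamma}/(4\gamma^2)\le w_\gamma\le s_\gamma$ (cf.\ Proposition~\ref{prop:sw}).

\subsection{Replicability}
\begin{defn}[\citealp{ILPS}]
An algorithm $\A$ using $N$ samples is \emph{$\rho$-replicable} if, for every $P$, we have $\Pr[\A(S;\omega)=\A(S';\omega)]\ge1-\rho$. Here $S,S'\sim P^N$ and the seed $\omega$ are independent.
\end{defn}
Throughout, $0<\rho\le0.01$, $0<c<1/2$, and algorithms are assumed measurable. Two partitions are equal if they agree on $\B$. Asking only for agreement on the support, or up to relabeling, does not affect the lower bounds (cf.\ Remark~\ref{rem:model}).

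\section{Main Results}
In this section $k\ge3$, $\mu\le1/k$, and $c\le k^{-1/d}/C$. In particular, the additive error may be an absolute constant when $k\le2^d$.

\begin{thm}[Informal]\label{thm:inf-euclid}
Under the Euclidean norm, the sample complexity of $\rho$-replicable $(\alpha,c)$-approximate $k$-centers is
\[
\tilde\Theta\Big(\frac{kd}{\alpha^4\mu\rho^2}\Big)\ \text{ for partitions, if }C\le\alpha\le d^{1/4};
\qquad
\tilde\Theta\Big(\frac{kd}{\alpha^2\mu\rho^2}\Big)\ \text{ for centers, if }C\le\alpha\le d^{1/2}.
\]
\end{thm}
At constant ratios, the exponential dependence on $d$ can thus be made linear, and no form of dimensionality reduction can make it smaller. The dependence becomes polylogarithmic only near ratio $d^{1/4}$ for partitions, and near ratio $d^{1/2}$ for centers.

\begin{thm}[Informal]\label{thm:inf-norm}
For every sign-invariant norm, a $\rho$-replicable $(\alpha,c)$-approximate partition requires
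\[
\Omega\Big(\frac{k\,s_{C\alpha}}{\alpha^4\mu\rho^2}\Big)
\quad\text{samples, and}\quad
\tilde O\Big(\frac{k^{1+\varepsilon}s_{\varepsilon\alpha/C}}{\mu\rho^2}\Big)
\quad\text{samples suffice}
\]
whenever $\varepsilon\in(0,1]$ and $\alpha\ge C/\varepsilon$.
\end{thm}
For general norms the two bounds are separated by a rescaling of the ratio, a factor $\alpha^4k^\varepsilon$, and logarithms. For the norms in Table~\ref{tab:norms}, rescaling the ratio by a constant changes $s$ by a constant factor only.

\begin{table}[h]
\centering
\caption{Replicable partitions at a large constant ratio, up to logarithms and a factor $k^\varepsilon$.}\label{tab:norms}
\begin{tabular}{lcc}
\toprule
Norm & $s_\gamma$ & Samples\\
\midrule
$\ell_p$, for fixed $p<\infty$ & $\lceil d/\gamma^p\rceil$ & $kd/(\mu\rho^2)$\\
Top-$\ell$ (sum of the $\ell$ largest absolute values) & $\lceil \ell/\gamma\rceil$ & $k\ell/(\mu\rho^2)$\\
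$\ell_\infty$ & $1$ & $k/(\mu\rho^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Overview of the Lower Bound}
\subsection{Counting Labels}
We place about $k/2$ pairs of balls at distant sites. The two balls of a pair are displaced independently, according to a Gaussian parameter $\theta$. The argument has three steps.
\begin{enumerate}
\item A good partition gives almost every ball a label of its own. A partition chosen without knowledge of $\theta$ uses, on average, at most $3/4$ of the available labels on the centers of the balls.
\item A good partition is constant on almost every ball, including the parts that are never sampled. The label of a center therefore survives a change of about $\sqrt{w_{C\alpha}}$ in its parameter. This lets us replace the number of labels by a function of $\theta$ with a small Lipschitz constant.
\item A replicable algorithm can raise such a function above its mean only by an amount proportional to $\rho\sqrt N$ times the Lipschitz constant.
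\end{enumerate}

\subsection{Putting it Together}
\begin{thm}[Lower Bounds of Theorems~\ref{thm:inf-euclid} and~\ref{thm:inf-norm}; Formal]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $k\ge3$, $\mu\le1/k$, $\alpha\ge1$ and $c\le k^{-1/d}/C$. Let $\A$ be a $\rho$-replicable $(\alpha,c)$-approximate algorithm using $N$ samples.
\begin{enumerate}
\item[(a)] If $\A$ outputs a partition, then
\[
N=\Omega\Big(\frac{k\,w_{C\alpha}}{\alpha^2\mu\rho^2}\Big),\qquad\text{and hence}\qquad N=\Omega\Big(\frac{k\,s_{2C\alpha}}{\alpha^4\mu\rho^2}\Big).
\]
For the $\ell_p$ norm, the first bound is $\Omega\big(kd/((C\alpha)^{2+\max(p,2)}\mu\rho^2)\big)$.
\item[(b)] If the norm is Euclidean and $\A$ outputs centers, then $N=\Omega(kd/(\alpha^2\mu\rho^2))$.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:lower}.

\section{Overview of the Algorithm for General Norms}
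\subsection{Sparse Separators}
Two distant points can be separated by a Lipschitz function of $s_\gamma$ coordinates, and a Lipschitz function behaves well on unsampled points. Choosing one separator for each pair of clusters with the exponential mechanism would cost $k^2s_\gamma^2$. We reduce both factors.
\begin{enumerate}
\item Among any $k$ points, one can be isolated from all distant points by about $k^{1/t}$ separators, at a loss of $O(t)$ in the ratio. We use this to remove clusters one at a time.
\item A separator is an average of functions of a single coordinate, so its quality can be tested on a few random coordinates. This allows us to select it at a cost linear in $s_\gamma$.
\item The radius $r_\mu(P)$ cannot be estimated from samples. We therefore work at every scale and combine the results into a small family of functions that stand in for distances to centers. A greedy covering step selects $k$ of them.
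\end{enumerate}

\subsection{Putting it Together}
\begin{thm}[Upper Bound of Theorem~\ref{thm:inf-norm}; Formal]\label{thm:general}
Let $\gamma\ge1$, $\varepsilon\in(0,1]$ and $\alpha=C\gamma/\varepsilon$. There is a $\rho$-replicable $(\alpha,c)$-approximate algorithm that outputs a partition and has sample complexity
$\tilde O\big(k^{1+\varepsilon}s_\gamma/(\mu\rho^2)\big)$.
\end{thm}
The proof is in Appendices~\ref{app:tools} and~\ref{app:general}.

\section{The Euclidean Metric}
Here a single algorithm is nearly optimal for both kinds of output. It finds the clusters in a random projection, computes their means in $\R^d$, and adds Gaussian noise of length about $\tau r_\mu(P)$. The noisy means are an $O(\tau)$-approximate set of centers. Their Voronoi partition is $O(\sqrt\tau)$-approximate, because the noise vectors have almost equal lengths and are almost orthogonal to the differences between the means.

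\begin{thm}[Upper Bounds of Theorem~\ref{thm:inf-euclid}; Formal]\label{thm:euclid}
Let the norm be Euclidean and $1\le\tau\le\sqrt d$. There is a $\rho$-replicable algorithm with sample complexity $\tilde O\big(kd/(\tau^2\mu\rho^2)\big)$ that outputs $(C\tau,c)$-approximate centers whose Voronoi partition is $(C\sqrt\tau,c)$-approximate.
\end{thm}
The proof is in Appendix~\ref{app:euclid}. Theorem~\ref{thm:inf-euclid} follows from Theorem~\ref{thm:lower} and the choices $\tau=(\alpha/C)^2$ and $\tau=\alpha/C$.

\section{Conclusion \& Future Work}
The cost of replicably partitioning $k$ clusters is governed by the witness size of the norm. Three questions remain. First, our algorithms use exhaustive search and correlated sampling, and we make no claim about their running time. Second, we do not know whether the factor $k^\varepsilon$ in Theorem~\ref{thm:general} is needed at constant ratios. Third, the algorithm of \citet{EKMVZ} reaches ratio $3$ when $\beta=1$ and its oracle is exact. Our lower bounds hold there, but our algorithms need a larger constant.

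\appendix
\section{Useful Facts}
\begin{prop}[Gaussian Covariance Identity; see \citealp{BGH}]\label{prop:cov}
Let $\theta,\theta'$ be independent standard Gaussian vectors and let $\Psi,h$ be Lipschitz. Then
\[
\operatorname{Cov}(\Psi(\theta),h(\theta))=\int_0^1\E\ip{\nabla\Psi(\theta),\nabla h(u\theta+\sqrt{1-u^2}\,\theta')}\,du .
\]
In particular, the covariance is at most $\lambda\,\E|\nabla h(\theta)|$ if $\Psi$ is $\lambda$-Lipschitz.
\end{prop}

\begin{prop}[Correlated Sampling; \citealp{AS}]\label{prop:cs}
Distributions that have densities with respect to a common $\sigma$-finite measure can be sampled from a shared seed so that the samples from any two of them, $Q$ and $Q'$, differ with probability at most $2\TV(Q,Q')$.
\end{prop}

\begin{prop}[Johnson--Lindenstrauss Lemma; see \citealp{IM}]\label{prop:jl}
For $\zeta\in(0,1/2)$ there is a random linear map $\Pi:\R^d\to\R^{d'}$ with $d'=O(\log(1/\zeta))$ such that each fixed $x$ satisfies $|x|/2\le|\Pi x|\le2|x|$ with probability at least $1-\zeta$.
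\end{prop}

By duality and sign-invariance, every $v$ has \emph{norming weights} $z\in[0,1]^d$, meaning that
\begin{equation}\label{eq:norming}
\sum_l z_l|v_l|=\norm v\qquad\text{and}\qquad\sum_l z_l|x_l|\le\norm x\ \text{ for all }x.
\end{equation}

\begin{prop}\label{prop:sw}
We have $s_{2\gamma}/(4\gamma^2)\le w_\gamma\le s_\gamma$. For the $\ell_p$ norm, $w_\gamma\ge d/\gamma^{\max(p,2)}$.
\end{prop}
\begin{proof}
Taking $\delta$ to be an indicator vector gives $w_\gamma\le s_\gamma$. Given a unit vector $v$ and an optimal $\delta$, let $S=\{l:|\delta_l|>1/(2\gamma)\}$. Then $|S|\le4\gamma^2w_\gamma$ and $1/\gamma\le\norm{\delta\circ v}\le\norm{v_S}+1/(2\gamma)$. For $\ell_p$, take $v$ with equal coordinates. The constraint becomes $\frac1d\sum_l|\delta_l|^p\ge\gamma^{-p}$. Now use $\delta_l^2\ge|\delta_l|^p$ if $p\ge2$, and the power mean inequality if $p\le2$.
\end{proof}

\section{The Lower Bound}\label{app:lower}
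\subsection{Replicability and Lipschitz Functions}
\begin{lem}\label{lem:master}
Let $(P_\theta)_{\theta\in\R^D}$ satisfy $\TV(P_\theta^N,P_{\theta'}^N)\le L|\theta-\theta'|$, and let $\A$ be $\rho$-replicable on every $P_\theta$. Suppose each possible output $y$ is assigned a $\lambda$-Lipschitz function $\Psi_y:\R^D\to[0,1]$. Suppose that, for standard Gaussian $\theta$ and $S\sim P_\theta^N$,
\[
\E\Psi_y(\theta)\le3/4\ \text{ for each fixed }y,\qquad\text{and}\qquad\E\Psi_{\A(S;\omega)}(\theta)\ge0.95.
\]
Then $\lambda L\rho\ge0.015$.
\end{lem}
\begin{proof}
Fix the seed $\omega$. Let $p_y(\theta)=\Pr_S[\A(S;\omega)=y]$, which is $L$-Lipschitz. Let $e(\theta)$ be the probability that two executions on $P_\theta$ disagree. Let $h_y$ be $4p_y-2$ truncated to $[0,1]$. The open sets $\{h_y>0\}=\{p_y>1/2\}$ are disjoint, so only countably many are nonempty and $\sum_yh_y\le1$.

Almost everywhere, $|\nabla h_y|\le4L$, and $\nabla h_y=0$ unless $1/2<p_y<3/4$. In the latter case $e(\theta)\ge2p_y(1-p_y)\ge3/8$. Hence $\sum_y|\nabla h_y|\le\frac{32}3L\,e(\theta)$ almost everywhere, and Proposition~\ref{prop:cov} gives
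\[
\E_\theta\sum_y\Psi_yh_y\le\frac34+\frac{32}3\lambda L\,\E_\theta\, e(\theta).
\]
Let $Y=\A(S;\omega)$. Since $\E_S[1-p_Y(\theta)]=e(\theta)$, we have $p_Y(\theta)\ge3/4$, and so $h_Y(\theta)=1$, except with probability $4e(\theta)$. Thus $\E_S\Psi_Y(\theta)\le\sum_y\Psi_y(\theta)h_y(\theta)+4e(\theta)$. Averaging over $\theta$ and $\omega$ yields $0.95\le\frac34+\frac{32}3\lambda L\rho+4\rho$. The claim follows from $\rho\le0.01$.
\end{proof}

\subsection{The Hard Instances}
Set
\[
m=\lfloor(k-1)/2\rfloor,\qquad A=10^8\alpha,\qquad r=\frac{k^{-1/d}}{32A}.
\]
Then $k\le4m$, and $c\le\alpha r$ if the constant in Theorem~\ref{thm:lower} is large enough. By comparing volumes, a maximal $8Ar$-separated subset of the ball of radius $1/4$ has at least $k$ points. We take $m$ of them as \emph{sites} and another $k-2m$ as \emph{atoms}.

Fix a unit vector $v$. Let $\psi(u)=2\Pr[N(0,1)\le u]-1$, applied coordinatewise. This map is $1$-Lipschitz and sends a standard Gaussian to the uniform distribution on $[-1,1]$. Split $[2m]$ into $m$ pairs, one for each site, and let $o_j$ be the site of the pair containing $j$. For $\theta=(\theta_1,\dots,\theta_{2m})\in(\R^d)^{2m}$, the $j$-th center is
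\[
x_j(\theta_j)=o_j+Ar\,v\circ\psi(\theta_j).
\]
Let $\xi$ have independent coordinates with density $\cos^2(\pi u/2)$ on $[-1,1]$. The distribution $P_\theta$ gives weight $\mu$ to the law of $x_j(\theta_j)+r\,v\circ\xi$ for each $j$. It splits the remaining weight equally among the atoms, so each atom receives at least $\mu$.

Let $\X_\theta\subseteq\B$ consist of the atoms and the balls of radius $r$ about the $2m$ centers. Whatever $\theta$ is, each ball lies within $2Ar$ of its site. So parts of $\X_\theta$ that belong to different sites or atoms are at least $4Ar$ apart. Call an output \emph{good} if its cost on $\X_\theta$ is at most $2\alpha r$.

\begin{prop}\label{prop:good}
On samples from $P_\theta$, the output of $\A$ is good with probability at least $0.99$.
\end{prop}
\begin{proof}
Obtain $P^\eta_\theta$ by replacing an $\eta$ fraction of each of the $2m$ components with the uniform distribution on its ball. Its support is $\X_\theta$, and $r_\mu(P^\eta_\theta)\le r$. The claim therefore holds for $P_\theta^\eta$. The laws of the two samples are within $N\eta$ in total variation, and we let $\eta\to0$.
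\end{proof}

\begin{prop}\label{prop:tv}
We have $\TV(P_\theta^N,P_{\theta'}^N)\le L|\theta-\theta'|$ with $L=2A\sqrt{N\mu}$.
\end{prop}
\begin{proof}
Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. It is subadditive over products, and $\TV\le H$. The square root of the density of $\xi_l$ is absolutely continuous on $\R$, and its derivative has $L_2$ norm $\pi/2$. So two translates of this density by $a$ and $a'$ satisfy $H\le\frac\pi2|a-a'|$. A sample from component $j$ is a fixed function of $(j,A\psi(\theta_j)+\xi)$. Hence
$H^2(P_\theta^N,P_{\theta'}^N)\le N\sum_j\mu\frac{\pi^2}4A^2|\theta_j-\theta_j'|^2$.
\end{proof}

Call a pair \emph{close} if its two centers are within $400\alpha r$ of each other.

\begin{prop}\label{prop:close}
For standard Gaussian $\theta$, each pair is close with probability at most $1.6\cdot10^{-5}$.
\end{prop}
\begin{proof}
For the pair $\{j,j'\}$, let $\delta=\psi(\theta_j)-\psi(\theta_{j'})$ and $\eta=400\alpha/A$. Take norming weights $z$ for $v$, so that the numbers $z_l|v_l|$ sum to one. If the pair is close, then $\sum_lz_l|v_l||\delta_l|\le\eta$. So the coordinates with $|\delta_l|\le2\eta$ carry at least half of the total weight $\sum_l z_l|v_l|$. Each coordinate has this property with probability at most $2\eta$. Markov's inequality gives the bound $4\eta$.
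\end{proof}

\subsection{Putting it Together}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $R_0=\sqrt{w_{2A}/2}$. By the definition of $w_{2A}$, we can choose $v$ so that $\norm{\delta\circ v}<1/(2A)$ whenever $\norm\delta_\infty\le1$ and $|\delta|\le R_0$. Taking $\delta=(\psi(\theta_j)-\psi(\theta_j'))/2$ shows that
\begin{equation}\label{eq:robust}
|\theta_j-\theta_j'|\le R_0\quad\Longrightarrow\quad\norm{x_j(\theta_j)-x_j(\theta_j')}\le r.
\end{equation}
Let $f$ be any partition. If it gives two atoms the same label, set $\Psi_f=0$. Otherwise let $\Lambda$ be the set of the $2m$ labels not used by the atoms, and define
\[
D_{j\ell}(\theta_j)=\min\Big\{1,\frac{\dist\big(\theta_j,\{u:f(x_j(u))\ne\ell\}\big)}{R_0}\Big\},
\qquad
\Psi_f(\theta)=\frac1{2m}\sum_{\ell\in\Lambda}\max_{j}D_{j\ell}(\theta_j).
\]
The distance here is Euclidean. We verify the hypotheses of Lemma~\ref{lem:master}.

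\underline{Lipschitz constant:}
Each $D_{j\ell}$ is $1/R_0$-Lipschitz, and for given $j$ and $\theta_j$ at most one $\ell$ has $D_{j\ell}(\theta_j)>0$. Hence
\[
|\Psi_f(\theta)-\Psi_f(\theta')|\le\frac1{2m}\sum_j\frac{2|\theta_j-\theta_j'|}{R_0}\le\lambda|\theta-\theta'|,
\qquad\lambda=\frac2{R_0\sqrt{2m}}.
\]

\underline{A fixed partition:}
The two members $j$ of the $i$-th pair have the same function $D_{j\ell}$. Let $p_{i\ell}$ be the probability that it is positive, and let $u_\ell=\sum_ip_{i\ell}$. Then $\sum_\ell u_\ell\le m$. By independence,
\[
\E\max_jD_{j\ell}(\theta_j)\le1-\prod_i(1-p_{i\ell})^2\le1-\max\{0,1-u_\ell\}^2\le u_\ell+\frac14 .
\]
Summing over $\Lambda$ gives $\E\Psi_f\le3/4$.

\underline{The output partition:}
Suppose $f$ is good, and let $m'$ be the number of close pairs. Points of $\X_\theta$ with the same label are within $4\alpha r$ of each other. So the atoms have distinct labels, and the $2m-2m'$ balls outside close pairs carry pairwise disjoint subsets of $\Lambda$. As $|\Lambda|=2m$, at most $2m'$ of these balls carry more than one label. At least $2m-4m'$ balls therefore carry a single label each, and these labels are distinct. If ball $j$ carries only the label $\ell$, then $D_{j\ell}(\theta_j)=1$ by \eqref{eq:robust}. Thus $\Psi_f(\theta)\ge1-2m'/m$. Propositions~\ref{prop:good} and~\ref{prop:close} give $\E\Psi_{\A(S;\omega)}(\theta)\ge0.98$.

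Lemma~\ref{lem:master} and Proposition~\ref{prop:tv} now yield
\[
\frac{4A\rho\sqrt{N\mu}}{R_0\sqrt{2m}}\ge0.015,\qquad\text{so}\qquad N=\Omega\Big(\frac{m\,w_{2A}}{A^2\mu\rho^2}\Big).
\]
Since $w_\gamma$ is nonincreasing in $\gamma$, this is the first bound. The others follow from Proposition~\ref{prop:sw}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $v=d^{-1/2}(1,\dots,1)$. For a set $F$ of at most $k$ centers, define
\[
\Psi_F(\theta)=\frac1{2m}\sum_j\max\Big\{0,\,1-\frac{\dist(x_j(\theta_j),F)}{200\alpha r}\Big\}.
\]
Each $x_j$ is $Ar/\sqrt d$-Lipschitz, so $\Psi_F$ is $O(1/\sqrt{md})$-Lipschitz. A good $F$ has $\Psi_F(\theta)\ge0.99$, so $\E\Psi_{\A(S;\omega)}(\theta)\ge0.98$.

A fixed point can come within $200\alpha r$ of the centers of at most one pair. If it is that near to both centers, the pair is close. By independence and Proposition~\ref{prop:close}, it is that near to each of them with probability at most $0.004$. So every fixed $F$ has $\E\Psi_F\le0.008k/(2m)\le3/4$. Lemma~\ref{lem:master} gives $A\rho\sqrt{N\mu/(md)}=\Omega(1)$, as required.
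\end{proof}

\begin{remark}[Variants of the Model]\label{rem:model}
The proof needs accuracy and replicability only on the distributions $P_\theta^\eta$, because replicability also passes to the limit $\eta\to0$. These distributions satisfy the assumption of \citet{EKMVZ}. Indeed, a solution of cost below $r$ spends a center on each atom. It therefore leaves some pair with at most two centers to cover a segment of length $2r$, so $r/2\le\OPT\le r$. Reflection through the midpoint of a pair swaps its two components. With ties broken symmetrically, every Voronoi cell of the $2m$ centers and the atoms thus has mass at least $\mu$.

The function $\Psi_f$ does not depend on the names of the labels, so agreement up to relabeling suffices. Finally, suppose that for every distribution the two outputs are required to agree only on its support. Mixing in a vanishing amount of the uniform distribution on $\B$ shows that they agree on all of $\B$ with probability at least $1-\rho$.
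\end{remark}

\section{Replicable Subroutines}\label{app:tools}
We split the sample into $M$ \emph{batches} of $b=\lceil\mu^{-1}\ln(200k)\rceil$ points, so $N=bM$. Let $B_1,\dots,B_k$ be balls that witness $r_\mu(P)$, intersected with $\X$. Their centers $a_1,\dots,a_k$ have norm at most one. A batch meets every $B_i$ with probability at least $0.995$. For a resolution $c_0\le1/2$ to be chosen later, the set of \emph{scales} is $\mathcal R=\{2^ic_0:i\ge0\}\cap(0,24]$.

\subsection{Reference Runs}
Each of our procedures is a bounded sequence of random steps. The law of a step depends on the previous outcomes and on some statistics of $P$. The \emph{reference run} uses the exact statistics. The \emph{empirical run} uses estimates, all computed from one sample $S$. Given the previous outcomes, the \emph{charge} of a step is $\E_S\KL(\text{reference law}\,\|\,\text{empirical law})$.

\begin{lem}\label{lem:ref}
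Suppose that for every $P$ the expected total charge along the reference run is at most $\rho^2/8$, and the reference run succeeds with probability at least $0.995$. Suppose all output laws have densities with respect to a common $\sigma$-finite measure. Then there is a $\rho$-replicable algorithm that uses $N$ samples and succeeds with probability at least $0.99$.
\end{lem}
\begin{proof}
Let $Q_P$ and $Q_S$ be the output laws of the two runs. The reference run is independent of $S$. So the chain rule and data processing give $\E_S\KL(Q_P\|Q_S)\le\rho^2/8$, and Pinsker's inequality gives $\E_S\TV(Q_P,Q_S)\le\rho/4$. The algorithm draws from $Q_S$ using Proposition~\ref{prop:cs}. Two executions differ with probability at most $2\E\TV(Q_S,Q_{S'})\le\rho$. The success probability drops by at most $\rho/4$.
\end{proof}

\subsection{Selection}
A \emph{test} is a $\{0,1\}$-valued function of a batch. Let $\Q$ be a finite set of tests, and let $u(q)$ be the probability that a random batch passes $q$. Let $\Y$ be a finite set of candidates, each with a distribution $\nu_y$ on $\Q$. The \emph{score} of $y$ is $\ip{u,\nu_y}$. For a distribution $\pi$ on $\Y$, write $\nu_\pi=\sum_y\pi(y)\nu_y$. Below, $H$ is Shannon entropy and $T$ is a positive integer.

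\begin{alg}[\textsc{Find}]\leavevmode
\begin{enumerate}
\item With $\kappa=0.01/\ln(2|\Q|)$ and $\kappa'=0.01/\ln(2|\Y|)$, let $\pi$ maximize
\[
\Phi_u(\pi)=\ip{u,\nu_\pi}+\kappa H(\nu_\pi)+\kappa'H(\pi).
\]
\item Draw $T$ candidates from $\pi$, and add independent $N(0,10^{-4}/T)$ noise to their scores.
\item Return the first one with noisy score at least $0.65$. If there is none, \emph{fail}.
\end{enumerate}
\end{alg}
The empirical run replaces $u$ by the frequencies $\hat u$ among the $M$ batches. Without the term $H(\nu_\pi)$, Step 1 is the exponential mechanism \citep{MT}, whose charge can be quadratic in $\log|\Y|$. That term makes it linear. We say that a call is \emph{correct} if it returns a candidate of score at least $1/2$, or if it fails and all scores are below $0.9$.

\begin{lem}\label{lem:find}
In the reference run, a call to \textsc{Find} is correct with probability at least $1-2^{-T}$. Its charge is $O\big(T^2\log(2|\Y|)\log^2(2|\Q|)/M\big)$.
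\end{lem}
\begin{proof}
\underline{Correctness:}
The two entropy terms sum to a number in $[0,0.02]$. So the mean score under $\pi$ is within $0.02$ of the best score. By Markov's inequality, each draw is within $0.1$ of the best with probability at least $0.8$. The call is correct if one such draw occurs and all noises are at most $0.15$ in absolute value. This fails with probability at most $0.2^T+2Te^{-112T}\le2^{-T}$.

\underline{Charge:}
Let $\pi,\hat\pi$ be the maximizers for $u,\hat u$, and let $\nu,\hat\nu$ be their mixtures. Let $\Delta=\norm{u-\hat u}_\infty$. The maximizers have full support, because entropy has infinite slope at the boundary of the simplex. The first-order term at $\pi$ therefore vanishes, and
\[
\Phi_u(\pi)-\Phi_u(\hat\pi)=\kappa\KL(\hat\nu\|\nu)+\kappa'\KL(\hat\pi\|\pi).
\]
Add the same identity with the roles exchanged. The left sides sum to $\ip{u-\hat u,\nu-\hat\nu}$. Applying Pinsker's inequality to the two terms in $\nu,\hat\nu$ gives
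\[
\kappa'\KL(\pi\|\hat\pi)\le\Delta\norm{\nu-\hat\nu}_1-\kappa\norm{\nu-\hat\nu}_1^2\le\frac{\Delta^2}{4\kappa}.
\]
So the $T$ draws contribute at most $T\Delta^2/(4\kappa\kappa')$. The noisy scores contribute $O(T^2\Delta^2)$. Finally, $\E\Delta^2=O(\log(2|\Q|)/M)$ by Hoeffding's inequality and a union bound.
\end{proof}

Our procedures make at most $(2k+1)|\mathcal R|$ calls. We take $T=\lceil\log_2((2k+1)|\mathcal R|/\zeta)\rceil$ for a parameter $\zeta\le0.001$. Then all calls of the reference run are correct with probability at least $1-\zeta$.

\subsection{Covering}
The next routine is a greedy $k$-center algorithm in the style of \citet{CKMN}. Distances to centers are replaced by a finite family $\mathcal F$ of nonnegative functions. Each candidate has a single test.

\begin{alg}[\textsc{Cover}]
For each $R\in\mathcal R$, in increasing order, start with an empty list and do the following. Here $U$ denotes the pointwise minimum of the current list, with $U=\infty$ for the empty list.
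\begin{enumerate}
\item At most $k$ times, call \textsc{Find} on $\mathcal F$ and append the result, stopping at the first failure. The test of $\varphi$ is that some batch point $x$ has $\varphi(x)\le R$ and $U(x)>3R$.
\item Call \textsc{Find} on one candidate, whose test is that $U\le5R$ on the whole batch. If it does not fail, return $R$ and the list.
\end{enumerate}
\end{alg}
If no nonempty list is returned, the calling algorithm gives a fixed default output.

\begin{lem}\label{lem:cover}
The total charge of \textsc{Cover} is $O(k|\mathcal R|T^2\log^3(2|\mathcal F|)/M)$. If all calls are correct, then every returned $\varphi$ has $P(\varphi\le R)\ge1/(2b)$. Suppose in addition that $r\in[c_0,12]$ and that sets $K_1,\dots,K_k$ satisfy:
\begin{enumerate}
\item[(i)] with probability at least $0.99$, a batch lies in $\bigcup_iK_i$ and meets every $K_i$;
\item[(ii)] every $\varphi\in\mathcal F$ varies by at most $2r$ on each $K_i$;
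\item[(iii)] for each $i$, some $\varphi\in\mathcal F$ is at most $r$ on $K_i$.
\end{enumerate}
Then \textsc{Cover} returns a scale $R<2r$ and a list with $U\le12r$ on $\bigcup_iK_i$.
\end{lem}
\begin{proof}
The charge follows from Lemma~\ref{lem:find}. A returned function has score at least $1/2$, and its score is at most $b\,P(\varphi\le R)$.

Call a batch as in (i) \emph{regular}. A test with score at least $1/2$ is passed by some regular batch. Suppose the scale $R\in[r,2r)$ is reached. Each appended $\varphi$ has a point $x$ in some $K_i$ with $\varphi(x)\le R$ and $U(x)>3R$. By (ii), this $K_i$ is contained in $\{U\le3R\}$ after the step, and it was not before. So after $k$ steps, $U\le3R$ on every $K_i$. If instead a call fails, then every $K_i$ meets $\{U\le3R\}$, since otherwise the function in (iii) would have score at least $0.99$. In both cases $U\le5R$ on $\bigcup_iK_i$, and Step 2 returns.

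So the routine returns at some scale $R<2r$. At that scale, a regular batch passes the test of Step 2. By (ii), $U\le5R+2r\le12r$ on every $K_i$.
\end{proof}

\section{Sign-Invariant Norms}\label{app:general}
We now prove Theorem~\ref{thm:general}. Set
\[
t=\min\{\lceil3/\varepsilon\rceil,\lceil\ln2k\rceil\},\qquad J=t+\lceil k^{1/t}\ln k\rceil,\qquad c_0=\frac{c}{7200\gamma t},\qquad\zeta=0.001.
\]
Note that $J^3=\tilde O(k^\varepsilon)$. Let $\Gamma=(c_0/d)\mathbb Z\cap[-1,1]$. In the analysis we round each $a_i$ to $\Gamma^d$. Then $B_i$ lies within distance $r:=r_\mu(P)+c_0\le1$ of $a_i$. Lipschitz constants in this appendix refer to $\norm\cdot$.

\subsection{Sparse Separators}
A \emph{ramp} is a function $x\mapsto(x_l-u)/(u'-u)$ truncated to $[0,1]$, where $l\in[d]$ and $u\ne u'$ lie in $\Gamma$.

\begin{prop}\label{prop:sep}
For each $L>0$ there is a family $\G_L$ of $\exp(O(s_\gamma\log(2d/c_0)))$ functions with the following properties. Each $g\in\G_L$ is $1$-Lipschitz, and $g/L$ is a convex combination of ramps. If $a,a'\in\Gamma^d$ and $\norm{a-a'}\ge2\gamma L$, then some $g\in\G_L$ has $g(a)=0$ and $g(a')=L$.
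\end{prop}
\begin{proof}
Given such a pair, let $v=a'-a$. Choose a set $S$ of at most $s_\gamma$ nonzero coordinates of $v$ with $\norm{v_S}\ge2L$. Take norming weights for $v_S$ and round them down to multiples of $1/(2d)$, obtaining $z$. Then
\[
Z:=\sum_{l\in S}z_l|v_l|\ge\norm{v_S}-\norm{v_S}_\infty/2\ge L .
\]
Let $h_l$ be the ramp in coordinate $l$ from $a_l$ to $a_l'$, and put $g=(L/Z)\sum_{l\in S}z_l|v_l|h_l$. Then $g(a)=0$ and $g(a')=L$. By \eqref{eq:norming}, $|g(x)-g(x')|\le\sum_lz_l|x_l-x_l'|\le\norm{x-x'}$. Let $\G_L$ consist of the functions obtained in this way. Each is determined by at most $s_\gamma$ tuples $(l,a_l,a_l',z_l)$.
\end{proof}

For a set $\G$ of functions, let $d_\G(x,x')=\max_{g\in\G}|g(x)-g(x')|$, where an empty maximum is zero. The next lemma is a ball-growing argument, in the spirit of those used for nearest neighbor search in $\ell_\infty$ \citep{Indyk}.

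\begin{lem}\label{lem:expose}
Let $\lambda>0$ and $L=(2t+2)\lambda$. Every nonempty set $W\subseteq\Gamma^d$ of at most $k$ points has a point $a$ and a set $\G\subseteq\G_L$ with $|\G|\le J$ such that, for all $a'\in W$,
\[
d_\G(a,a')\le\lambda\quad\Longrightarrow\quad\norm{a-a'}<2\gamma L .
\]
\end{lem}
\begin{proof}
We maintain $a$, $\G$ and an integer $u\ge1$. Let $n$ count the points of $W$ in the $d_\G$-ball of radius $u\lambda$ about $a$. We keep the invariant $n\le k^{(u-1)/t}$. Start with any $a$, with $\G=\emptyset$, and with $u=t+1$.

Suppose some $a'$ violates the conclusion. Then $n\ge2$, so $u\ge2$. Add to $\G$ a function with $g(a')-g(a)=L>(2u-1)\lambda$. For the new $d_\G$, the ball of radius $u\lambda$ about $a$ and the ball of radius $(u-1)\lambda$ about $a'$ are disjoint. Both lie in the old ball. If the second contains at most $k^{-1/t}n$ points of $W$, replace $(a,u)$ by $(a',u-1)$. Otherwise keep $(a,u)$, in which case the new count is at most $(1-k^{-1/t})n$.

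Both cases preserve the invariant. The first occurs at most $t$ times. Since $n$ never increases and $n\ge1$, the second occurs at most $k^{1/t}\ln k$ times.
\end{proof}

\subsection{One Scale}
Fix $R\in\mathcal R$ and let $L=36(t+1)R$. A \emph{candidate} is a function
\[
\chi(x)=\max_j|g_j(x)-y_j|
\]
given by at most $J$ pairs with $g_j\in\G_L$ and $y_j\in\{0,R,2R,\dots,L\}$. It is $1$-Lipschitz.

A \emph{sketch} $\tilde\chi$ is obtained by replacing each $g_j/L$ with the average of $O(t^2\log(2bJ))$ ramps drawn from its convex combination. By Hoeffding's inequality, for any fixed batch we have $|\tilde\chi-\chi|\le R$ on the whole batch with probability at least $0.99$. We then call the sketch \emph{accurate}.

\begin{alg}[\textsc{Carve}]
Start with an empty list, and let $U$ denote the pointwise minimum of the current list. At most $k$ times, call \textsc{Find} on the candidates and append the result, stopping at the first failure. The random test of $\chi$ draws a sketch $\tilde\chi$ and checks that
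\begin{enumerate}
\item[(a)] some batch point has $\tilde\chi\le3R$ and $U>6R$; and
\item[(b)] any two batch points with $\tilde\chi\le15R$ and $U>8R$ are within $4\gamma L+2R$ of each other.
\end{enumerate}
Finally, append the zero function.
\end{alg}
Given $U$, a test is determined by its sketch. So each call has $\log|\Y|=\tilde O(Js_\gamma)$ and $\log|\Q|=\tilde O(J)$. By Lemma~\ref{lem:find}, the total charge of \textsc{Carve} is $\tilde O(kJ^3s_\gamma/M)$.

Write the final list as $\chi_1,\chi_2,\dots$, and let $U_p=\min_{p'<p}\chi_{p'}$.

\begin{lem}\label{lem:carve}
Suppose $R\ge r$ and all calls are correct. Then for every $p$, the set
$\{x\in\X:\chi_p(x)<12R,\ U_p(x)>10R\}$ has diameter at most $300\gamma tR$.
\end{lem}
\begin{proof}
Each $B_i$ has diameter at most $2R$. Call it \emph{active} if it meets $\{U>8R\}$. An active $B_i$ lies in $\{U>6R\}$.

\underline{No call fails while some $B_i$ is active:}
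Apply Lemma~\ref{lem:expose} with $\lambda=18R$ to the centers of the active sets, obtaining a center $a_i$ and a set $\G$. Form $\chi$ from the functions $g\in\G$ and the values $g(a_i)$ rounded down to multiples of $R$. Then $|\chi-d_\G(\cdot,a_i)|\le R$.

Suppose the batch meets $B_i$ and the sketch is accurate. A batch point in $B_i$ has $\chi\le2R$ and $U>6R$, so (a) holds. Now let $x$ be a batch point as in (b). It lies in an active $B_{i'}$, and $\chi(x)\le16R$. So $d_\G(a_{i'},a_i)\le18R$, and hence $\norm{x-a_i}\le2\gamma L+R$. Thus (b) holds. The score of $\chi$ is therefore at least $0.98$.

\underline{Each returned candidate makes progress:}
A returned $\chi_p$ has score at least $1/2$. So its test is passed by some batch that meets every $B_i$, together with an accurate sketch. Fix such a batch and sketch. By (a), some $B_i$ has a point with $\chi_p\le4R$ and $U_p>6R$. This $B_i$ is contained in $\{U\le6R\}$ after the step, and it was not before.

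Consequently no $B_i$ is active when the loop ends, whether it ends by failure or after $k$ steps. For the final zero function, the set in the statement is therefore empty.

\underline{Diameter:}
For any other $p$, let $x,x'$ belong to the set in the statement. Each is within $2R$ of a point of the batch fixed above. These two batch points have $\tilde\chi_p\le15R$ and $U_p>8R$. By (b), $\norm{x-x'}\le4\gamma L+6R\le300\gamma tR$.
\end{proof}

\subsection{Putting it Together}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Run \textsc{Carve} at every scale $R\in\mathcal R$. For each position $p$ in the list at scale $R$, define the $1$-Lipschitz function
\[
V_{R,p}(x)=\max\{0,\ \chi_p(x)-11R,\ 11R-U_p(x)\}.
\]
For each choice $\sigma$ of one position per scale, let $\varphi_\sigma=\max_RV_{R,\sigma(R)}$. Run \textsc{Cover} on this family, which has at most $(k+1)^{|\mathcal R|}$ members. Label each $x\in\B$ by the returned function that is smallest at $x$, breaking ties by index.

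\underline{Correctness:}
Suppose all calls are correct. Every $x\in\R^d$ is a zero of some $\varphi_\sigma$. Indeed, at each scale take the first $p$ with $\chi_p(x)\le11R$, which exists because the list ends with the zero function. Applying this to $x=a_i$ shows that Lemma~\ref{lem:cover} applies with $K_i=B_i$. So a point $x\in\X$ labeled by $\varphi_\sigma$ has $\varphi_\sigma(x)\le12r$.

Take the scale $R\in(12r,24r]$ and let $p=\sigma(R)$. Then $V_{R,p}(x)<R$, so $\chi_p(x)<12R$ and $U_p(x)>10R$. By Lemma~\ref{lem:carve}, each part of $\X$ has diameter at most
\[
7200\gamma t\,r=7200\gamma t\,r_\mu(P)+c .
\]
Since $t\le4/\varepsilon$, the ratio is $O(\gamma/\varepsilon)$.

\underline{Replicability and Sample Complexity:}
There are finitely many possible outputs, and the total charge is $\tilde O(kJ^3s_\gamma/M)$. Lemma~\ref{lem:ref} applies with $M=\tilde O(k^{1+\varepsilon}s_\gamma/\rho^2)$, and $N=bM$.
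\end{proof}

\section{The Euclidean Metric}\label{app:euclid}
We now prove Theorem~\ref{thm:euclid}. Let $c_0=c/(C\tau)$. Let $1/\zeta$ be a sufficiently large polynomial in $kdb/(c_0\rho)$. For the analysis, put $r_*=\max\{r_\mu(P),c_0\}$.

\begin{alg}[Noisy Means]\leavevmode
\begin{enumerate}
\item Draw $\Pi$ as in Proposition~\ref{prop:jl}. Let $\mathcal F$ consist of the functions $x\mapsto|\Pi x-z|$, where $z$ ranges over a $c_0$-net of size $O(1/c_0)^{d'}$ of the ball of radius $2$ in $\R^{d'}$.
\item Run \textsc{Cover}, obtaining a scale $R$ and at most $k$ net points $z_j$.
\item Let $E_j=\{x:|\Pi x-z_j|\le R\}$ and $\bar x_j=\E[x\mid x\in E_j]$.
\item Output $y_j=\bar x_j+e_j$, where the $e_j\sim N(0,\sigma^2I_d)$ are independent and $\sigma=\tau R/(\sqrt d\,\ln2k)$.
\end{enumerate}
\end{alg}
The empirical run replaces $\bar x_j$ by the mean $\hat x_j$ of the samples in $E_j$. A mean over a null or empty set is taken to be zero.

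\subsection{Locating the Clusters}
\begin{prop}\label{prop:means}
With probability at least $0.998$ in the reference run, $R<6r_*$ and every point of $\X$ is within $95r_*$ of some $\bar x_j$.
\end{prop}
\begin{proof}
Let $K_i=\{x\in B_i:|\Pi(x-a_i)|\le2r_*\}$. By Proposition~\ref{prop:jl}, Markov's inequality and a union bound, with probability at least $0.999$ we have
\[
\sum_iP(B_i\setminus K_i)\le\frac{c_0}{200b},\qquad|\Pi a_i|\le2,\qquad|\Pi(a_i-a_{i'})|\ge\frac{|a_i-a_{i'}|}2\quad\text{for all }i,i'.
\]
Assume this, and assume all calls are correct. Lemma~\ref{lem:cover} applies with $r=3r_*$. It gives $R<6r_*$ and, for each $i$, an index $j$ with $|\Pi a_i-z_j|\le38r_*$.

If $x\in E_j\cap K_{i'}$, then $|\Pi a_{i'}-z_j|\le8r_*$. So $|a_i-a_{i'}|\le92r_*$ and $|x-a_i|\le93r_*$. Since $P(E_j)\ge1/(2b)$, the remaining points of $E_j\cap\X$ have conditional mass at most $c_0/100$, and they are within distance $2$ of $a_i$. Hence $|\bar x_j-a_i|\le94r_*$.
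\end{proof}

\subsection{Voronoi Cells of Noisy Centers}
\begin{prop}\label{prop:voronoi}
Given the conclusion of Proposition~\ref{prop:means}, with probability at least $0.999$ the centers $y_j$ have cost $O(\tau r_*)$ and their Voronoi partition has cost $O(\sqrt\tau\,r_*)$.
\end{prop}
\begin{proof}
By Gaussian and chi-square tail bounds, with probability at least $0.999$ all $i,j$ satisfy
\[
\big||e_j|^2-\sigma^2d\big|\le C\sigma^2\sqrt d\,\ln2k,\qquad|\ip{e_j,\bar x_i-\bar x_j}|\le C\sigma|\bar x_i-\bar x_j|\ln2k .
\]
As $\tau\le\sqrt d$ and $R<6r_*$, this implies
\[
|e_j|=O(\tau r_*),\qquad\big||e_i|^2-|e_j|^2\big|=O(\tau r_*^2),\qquad|\ip{e_j,\bar x_i-\bar x_j}|=O(r_*|\bar x_i-\bar x_j|).
\]
The first estimate proves the claim about centers.

Now let $x\in\X$ lie in the Voronoi cell of $y_j$, and put $u=|x-\bar x_j|$. Choose $i$ with $|x-\bar x_i|\le95r_*$, so that $|\bar x_i-\bar x_j|\le u+95r_*$. Expanding $|x-y_j|^2\le|x-y_i|^2$ gives
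\[
u^2\le|x-\bar x_i|^2+2\ip{x-\bar x_i,e_j-e_i}+2\ip{\bar x_i-\bar x_j,e_j}+|e_i|^2-|e_j|^2\le C\tau r_*^2+Cr_*u .
\]
So $u=O(\sqrt\tau\,r_*)$. The part of $\X$ in the $j$-th cell thus lies in a ball of this radius about $\bar x_j$.
\end{proof}

\subsection{Putting it Together}
\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
\underline{Correctness:}
We have $r_*\le r_\mu(P)+c_0$. By Propositions~\ref{prop:means} and~\ref{prop:voronoi}, the reference run meets both guarantees with probability at least $0.997$.

\underline{Replicability:}
The charge of \textsc{Cover} is $\tilde O(k/M)$. The charge of the last step is $\sum_j\E_S|\hat x_j-\bar x_j|^2/(2\sigma^2)$.

Let $\zeta_\Pi$ be the probability that independent $x,x'\sim P$ satisfy $|\Pi(x-x')|<|x-x'|/2$, so that $\E\zeta_\Pi\le\zeta$. Outside this event, two points of $E_j$ are within $4R$ of each other. If all calls are correct, then $P(E_j)\ge1/(2b)$, and so
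\[
\E\big[|x-\bar x_j|^2\bigm|x\in E_j\big]=\tfrac12\E\big[|x-x'|^2\bigm|x,x'\in E_j\big]\le8R^2+2b^2\zeta_\Pi .
\]
The number $n_j$ of samples in $E_j$ is binomial with mean at least $M/2$. So $\Pr[n_j=0]\le e^{-M/2}$ and $\E[1/n_j;\,n_j\ge1]\le\E[2/(n_j+1)]\le4/M$. Since $|\hat x_j-\bar x_j|\le1$ always,
\[
\E_S|\hat x_j-\bar x_j|^2\le\frac{32R^2}M+8b^2\zeta_\Pi+e^{-M/2}.
\]
Some call is incorrect with probability at most $\zeta$. Using $R\ge c_0$, the expected charge of the last step is at most
\[
kd\,\ln^2(2k)\Big(\frac{16}{\tau^2M}+\frac{9b^2\zeta+e^{-M/2}}{c_0^2}\Big).
\]

\underline{Sample Complexity:}
Recall that $d/\tau^2\ge1$. By the choice of $\zeta$, some $M=\tilde O(kd/(\tau^2\rho^2))$ makes the expected total charge at most $\rho^2/8$. Apart from the default output, the output laws have Lebesgue densities on $\bigsqcup_{k'\le k}\R^{k'd}$. Lemma~\ref{lem:ref} applies, and $N=bM=\tilde O(kd/(\tau^2\mu\rho^2))$.
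\end{proof}

\end{document}
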